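\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\Out}{\textsc{Out}}
\newcommand{\Read}{\textsc{Read}}
\newcommand{\First}{\textsc{First}}
\newcommand{\Prepare}{\textsc{Prepare}}

\begin{document}

\title{Tight Parallel and Small-Error Quantum Query Bounds for Multiplayer Subtraction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the quantum query complexity of $k$-player Subtraction games on $n$ stones, given by their matrix of legal moves. Kravchenko, Khadiev, Serov and Kapralov solve such games with $O(n^{1.5}\log n)$ sequential queries and error about $1/n$. For two players and constant error, the bound $\Theta(n^{1.5})$ was reported recently.

We determine the complexity for every number $p$ of parallel queries and every error $\epsilon\le1/3$. Under the standard payoffs, solving all positions takes
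\[
\Theta\left(\left\lceil\frac np\sqrt{\min\{n^2,\;n+p+\log(1/\epsilon)\}}\right\rceil\right)
\]
rounds, with constants independent of $k$. For fixed $k$, the value of the initial position alone is equally hard. In particular, $O(\sqrt n)$ rounds of $n$ queries achieve error $2^{-n}$. Computation between queries is not charged.

If the players may have arbitrary preferences over the endings, the complexity grows with $k$. For even $k\le n/9$ and the worst preferences, $\Theta(\sqrt k\,n^{1.5})$ sequential queries are necessary and sufficient for constant error, and we determine the whole trade-off within a factor $O(\log\log 2k)$.
\end{abstract}

\section{Introduction}

\emph{Quantum combinatorial game theory} asks how much faster a quantum computer can solve a classical game. Its basic example is the \emph{Subtraction game}, in which players take stones from one heap according to a binary matrix of legal moves. Every game on a directed acyclic graph with a known topological order can be written in this way.

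For two players and $n$ stones, \cite{kks2019} shows that $\Theta(n^2)$ classical queries are needed while $O(n^{1.5}\log n)$ quantum queries suffice. \cite{hyzl2020} gives an exact algorithm with $O(n^{1.5})$ queries for games with at most one move per position. Kravchenko, Khadiev, Serov and Kapralov \cite{kksk2020} pass to $k$ players. Their main theorem solves a game with $|E|$ legal moves in $O(\sqrt{n|E|}\log n)$ expected queries with error about $1/n$. Recently, \cite[Section 10.33.19]{s2026} reported the tight bound $\Theta(n^{1.5})$ for two players and constant error. An upper bound $O(n^{1.5})$ with constant error also follows, for every $k$, from a general theorem of Lin and Lin \cite{ll2016}.

These bounds concern queries made one at a time. Dynamic programming is hard to parallelize, because a position may depend on all earlier ones. If each row of the matrix is searched in parallel, as in \cite{z1999}, the rows still take at least $n$ rounds in total. Error reduction is also costly: majority voting needs $n^{2.5}$ queries to reach error $2^{-n}$.

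We show that the number of rounds and the error can both be reduced far below this, while the total number of queries stays $O(n^{1.5})$. Let an algorithm make $p$ queries per round and err with probability at most $\epsilon\le 1/3$, and put
\begin{equation}\label{eq:phi}
\Phi(z)=\left\lceil\frac np\sqrt{\min\{n^2,\;z+p+\log(1/\epsilon)\}}\right\rceil .
\end{equation}
Our main result is that, under the payoffs of \cite{kksk2020}, solving all positions takes $\Theta(\Phi(n))$ rounds, uniformly in $k$. For the initial position alone the complexity lies between $\Omega(\Phi(n/k))$ and $O(\Phi(n))$, which is tight for fixed $k$. Thus $O(\sqrt n)$ rounds of $n$ queries give error $2^{-n}$ in the worst case. For $p\ge n$, solving a whole game costs only a constant factor more than a single search of its matrix. As in \cite{kksk2020}, we count only queries. One step of our algorithm uses exponential classical time, and it can be omitted at the price of a factor $O(\log n)$ in the number of rounds.

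It is observed in \cite{kksk2020} that the game makes sense for any strict preferences of the players. We show that in this generality the number of players affects the complexity. For all preferences, $O(\Phi(kn)\log\log 2k)$ rounds suffice. For even $k\le n/9$, some preferences require $\Omega(\Phi(kn))$ rounds. So with linearly many players the quantum advantage can vanish.

The algorithm builds on several earlier ideas. It reads sparse sets of entries by slow rotations, as in interaction-free measurement \cite{kwhzk1995}, and truncates by Hamming weight, as in van Dam's oracle interrogation \cite{d1998}. Grover and Radhakrishnan \cite{gr2004} solved the parallel reading problem with a loss of up to $\sqrt{\log p}$, which we cannot afford. Our use of random samples follows \cite{c1995,dh1996,aw2020}, and the recursion is the usual one for on-line computation \cite{fs1974}. The main difficulty is that all levels of this recursion cost the same. We overcome it by covering the almost empty rectangles of the matrix in advance. Greedy covers of this kind come from data structures for Boolean matrix-vector multiplication \cite{lw2017,ckl2018}. There the preprocessing sees the whole matrix, whereas ours must build the cover with few queries.

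Section~\ref{sec:defs} fixes the definitions. Section~\ref{sec:standard} proves the lower and upper bounds for the standard payoffs. Section~\ref{sec:arbitrary} treats arbitrary preferences.

\section{Definitions}\label{sec:defs}

\subsection{Subtraction Games}

A game has positions $0,\ldots,n$ and is given by the bits $\Gamma_{ji}$, $0\le i<j\le n$. A move from $j$ to $i$ is legal iff $\Gamma_{ji}=1$. We call the pair $(j,i)$ an \emph{entry} in row $j$ and column $i$, and we call it a \emph{one} if $\Gamma_{ji}=1$. A position with no legal move is \emph{terminal}.

There are $k\ge2$ players, numbered modulo $k$. Player $0$ starts in position $n$, and player $l+1$ moves after player $l$. The play ends when some player $l_0$ has to move from a terminal position. Under the \emph{standard payoffs}, player $l$ then receives $(l-l_0)\bmod k$.

\subsection{Winning Function}

Let $\Win(\Gamma,j)$ be the payoff, under optimal play, of the player who moves from $j$. It equals $0$ if $j$ is terminal, and otherwise
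\begin{equation}\label{eq:win}
\Win(\Gamma,j)=\max_{i:\,\Gamma_{ji}=1}\Big(\big(\Win(\Gamma,i)-1\big)\bmod k\Big).
\end{equation}
We write $\Win(\Gamma)=\Win(\Gamma,n)$ for the value of the game and $W(\Gamma)=[\Win(\Gamma,j)]_j$ for the vector of all values.

\subsection{Computational Model}

A query is the unitary $\ket{j,i}\ket z\mapsto\ket{j,i}\ket{z\oplus\Gamma_{ji}}$. A \emph{$p$-parallel} algorithm makes up to $p$ queries at once in each \emph{round}, and all other operations are free \cite{jmw2017}. Let $Q^p_\epsilon(f)$ be the least worst-case number of rounds in which $f$ can be computed with error at most $\epsilon$, and let $Q(f)=Q^1_{1/3}(f)$. A round of $q$ queries can be simulated by $\lceil q/p\rceil$ rounds of $p$ queries. Throughout, $0<\epsilon\le1/3$, logarithms are binary, and all hidden constants are absolute.

We use the following known results.
\begin{itemize}
\item[(A)] $Q^p_{1/3}(\mathrm{OR}_N)=\Omega(\sqrt{N/p})$ \cite{z1999,jmw2017}.
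\item[(B)] $Q^1_\epsilon(\mathrm{OR}_N)=\Theta(\sqrt{N\min\{N,\log(1/\epsilon)\}})$. The algorithm never errs on the all-zero input \cite{bcwz1999,w2008}.
\item[(C)] $Q(\mathrm{PARITY}_N)=\Omega(N)$ \cite{bbcmw2001}. For Boolean functions $f$ and $g$, where $g$ may be partial, the composition on disjoint inputs satisfies $Q(f\circ g)=\Omega(Q(f)Q(g))$ \cite{hls2007,r2011}.
\item[(D)] If a deterministic algorithm computes $f$ with at most $N$ queries and receives at most $G\ge1$ answers equal to $1$, then $Q(f)=O(\sqrt{NG})$ \cite{ll2016}.
\end{itemize}

\section{Games with Standard Payoffs}\label{sec:standard}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
Suppose that, after some entries of $\Gamma$ are fixed, $f(\Gamma)$ determines the $\mathrm{OR}$ of the remaining $\Omega(n^2)$ entries. If also $Q(f)=\Omega(n\sqrt{\min\{n^2,z\}})$, then $Q^p_\epsilon(f)=\Omega(\Phi(z))$.
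\end{lemma}
\begin{proof}
We have
\[
\Phi(z)\le1+\frac np\sqrt{\min\{n^2,z\}}+\frac n{\sqrt p}+\frac np\sqrt{\min\{n^2,\log(1/\epsilon)\}}.
\]
Each of the four terms is $O(Q^p_\epsilon(f))$. This follows, in order, from $f$ being nonconstant, from the assumption on $Q(f)$, from (A), and from (B). \qed
\end{proof}

For two players, a parity of ORs is embedded into a game in \cite{s2026}. We do the same for $k$ players and keep track of the dependence on $k$.

\begin{theorem}\label{th:lower}
For all $k\ge2$ we have $Q^p_\epsilon(W)=\Omega(\Phi(n))$ and $Q^p_\epsilon(\Win)=\Omega(\Phi(n/k))$. Classically, both problems take $\Theta(\lceil n^2/p\rceil)$ rounds.
\end{theorem}
\begin{proof}
We may assume that $n$ is large, since for bounded $n$ the claims only say that the functions are nonconstant. Put $d_j=(-\Win(\Gamma,j))\bmod k$. Then $d_j=0$ for terminal $j$, and otherwise \eqref{eq:win} gives
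\[
d_j=\Big(1+\min_{i:\,\Gamma_{ji}=1}d_i\Big)\bmod k .
\]
In particular, a chain of $a$ positions, each with a single move, adds $a$ modulo $k$.

Call a position a \emph{wire} if $d_j\in\{0,1\}$. A position whose only move leads to a terminal one is a wire carrying the constant $1$. To compute the AND of several wires, take a position with moves to all of them and add $k-1$. To negate a wire, add $k-1$, take a position with moves to the result and to the constant $1$, and add $k-1$ again. So each gate uses fewer than $2k$ positions.

Let $m=\lfloor cn\rfloor$ for a small constant $c>0$. Take a set $B$ of $m$ terminal positions and, above them, a set $A$ of $m$ positions whose only possible moves lead to $B$. The entries in $A\times B$ are the unknown bits, and all other entries are fixed. Each $a\in A$ is a wire with $d_a=\bigvee_{i\in B}\Gamma_{ai}$. In the constructions below, the output is placed at position $n$ and unused positions are isolated.

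First we embed the OR of all $m^2$ bits. For $k=2$, negate the wires of $A$ and take their AND. For $k\ge3$, give each $a\in A$ an extra move to the constant $1$, and let $n$ have moves to all of $A$. Then $d_n=2$ if some unknown bit is $1$, and $d_n=3\bmod k$ otherwise. This already proves the classical lower bound, which is matched by reading the whole matrix.

Next, $W$ determines the parity of the wires of $A$. By (B) and (C), $Q(W)=\Omega(m\sqrt m)$.

Finally, let $k\le m$ and $r=\lfloor m/k\rfloor$. Form $r$ disjoint groups of $k$ wires of $A$, take the AND of each group, and compute the parity of the results. This needs $O(r)$ gates and hence $O(m)$ positions. By (B) and (C),
\[
Q(\Win)=\Omega(r\sqrt k\sqrt m)=\Omega(n\sqrt{n/k}).
\]
For $k>m$ this bound is $O(n)$ and follows from the embedded OR. Lemma~\ref{lem:lower} completes the proof. \qed
\end{proof}

\subsection{Quantum Algorithm}\label{sec:algorithm}

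Add isolated positions so that the number of positions is a power of two $\nu\le2n$. Fix an integer $q$ with $\nu\le q\le\nu^2$, and put $T=\nu/\sqrt q$. Until the proof of Theorem~\ref{th:main}, a round consists of $q$ queries. Our goal is to compute $W$ in $O(T)$ rounds with error $2^{-q/2}$.

We call an event \emph{unlikely} if its probability is at most $2^{-q}$. If $Y$ is a sum of independent bits with mean at most $\mu$, then $\mathbb E[2^Y]\le e^\mu$, so
\begin{equation}\label{eq:tail}
\Pr[Y\ge2\mu+a]\le2^{-a}.
\end{equation}
A \emph{sample of rate $\rho$} from a set contains each element independently with probability $\rho$. Every sample uses fresh randomness.

\paragraph{Reading a sparse set.}
The next lemma is the only quantum part of the algorithm.

\begin{lemma}\label{lem:read}
For a set $X$ of entries and an integer $M\ge q$, there is a procedure $\Read(X,M)$ that takes $O(1+\sqrt{|X|M}/q)$ rounds. If $X$ contains at most $M$ ones, it returns the values of all entries of $X$ with error at most $2^{-q}$.
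\end{lemma}
\begin{proof}
Let $N=|X|$. If $N\le M$, query all entries. Otherwise put $t=2\lceil\sqrt{N/M}\rceil$ and $\theta=\pi/(2t)$. Let $R$ be the real rotation of a qubit by the angle $\theta$, and let $Z=\mathrm{diag}(1,-1)$.

Take one qubit in state $\ket0$ for each $e\in X$. In an \emph{ideal step} we apply $ZR$ to every qubit, followed by the phase map
\[
\ket y\mapsto(-1)^{\sum_{e\in X}y_e\Gamma_e}\ket y .
\]
If $\Gamma_e=1$, qubit $e$ undergoes $R$ in each step, so after $t$ steps it is in state $\ket1$. If $\Gamma_e=0$, it undergoes $ZR$. Since $(ZR)^2=I$, it alternates between $ZR\ket0$ and $\ket0$, and it ends in $\ket0$ because $t$ is even. Thus $t$ ideal steps produce the answer exactly.

Before each phase map the state is a product state. In it, the Hamming weight $|y|$ is a sum of independent bits with mean at most $M+N\sin^2\theta\le2M$. By \eqref{eq:tail}, the part of the state with $|y|>11M$ has squared norm at most $2^{-7M}$.

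The actual procedure applies the phase when $|y|\le11M$ and does nothing otherwise. To do so, it reversibly writes the support of $y$ into $11M$ index registers, with answer qubits in state $\ket-$ for used registers and $\ket+$ for unused ones. It then queries and erases the registers. This takes $\lceil11M/q\rceil$ rounds per step, and $O(\sqrt{NM}/q)$ rounds in total.

Replacing the ideal steps one at a time changes the final state by at most $2t\cdot2^{-7M/2}$ in norm. Since $N\le\nu^2\le M^2$, we have $4t^2\le64N/M\le64M\le2^{6M}$. Hence the error is at most $4t^22^{-7M}\le2^{-q}$. \qed
\end{proof}

From now on we analyze the execution in which $\Read$ always answers correctly, and we check that its promise holds. The actual execution leaves this one only through one more unlikely event per call.

\paragraph{Finding many best moves at once.}
A \emph{list} is a sequence of distinct entries. Different lists may overlap.

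\begin{lemma}\label{lem:first}
Given at most $q$ lists of entries from a set $X$, a procedure $\First$ finds the first one in each list, or reports that the list has none. Except with probability $O(\log\nu)2^{-q}$, it is correct and takes $O(1+\sqrt{|X|/q})$ rounds.
\end{lemma}
\begin{proof}
If $|X|\le q$, query all entries. Otherwise let $h\le\log\nu$ be the least integer with $|X|2^{-h}\le q$. For $r=h,\ldots,0$, draw a sample $R_r$ of rate $2^{-r}$ from $X$. Let $X_r$ consist of the entries of $R_r$ that, in at least one list, precede all ones found so far in that list. Call $\Read(X_r,8q)$.

By induction, after stage $r$ we know in each list the first one that belongs to $R_h\cup\dots\cup R_r$. Since $R_0=X$, the output is correct.

We check the promise. By \eqref{eq:tail}, $|R_h|>3q$ is unlikely. For $r<h$, go through the lists in turn. In each list, reveal for its ones, in order, whether they belong to $R_r$ and to $R_{r+1}$, and stop at the first one in $R_{r+1}$. Call a newly revealed one a \emph{trial} if it lies in $R_r\cup R_{r+1}$, and a \emph{success} if it lies in $R_{r+1}$. With $a=2^{-r-1}$, each trial succeeds, independently of the past, with probability $a/(3a-2a^2)\ge1/3$.

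There is at most one success per list, and every one in $X_r$ is a trial. So if $X_r$ has more than $8q$ ones, then the first $8q$ trials contain at most $q$ successes. The number $S$ of successes in $8q$ such trials satisfies
\[
\Pr[S\le q]\le2^q\,\mathbb E[2^{-S}]\le2^q(5/6)^{8q}\le2^{-q}.
\]

Finally, $|X|2^{-r}>q/2$ for all $r\le h$, so $|R_r|>4|X|2^{-r}$ is unlikely by \eqref{eq:tail}. Stage $r$ therefore takes $O(\sqrt{|X|2^{-r}/q})$ rounds, and these bounds form a geometric series. \qed
\end{proof}

\paragraph{Preparing the blocks.}
For $0\le v<\log\nu$, split the positions into $2^v$ intervals of equal length. The \emph{block} of an interval consists of the entries with row in its upper half and column in its lower half. These $2^v$ blocks form \emph{level} $v$, and each has side $b=\nu/2^{v+1}$.

Once the lower half of an interval is solved, $\First$ can find the best move into it from every position of the upper half. This costs $O(2^v+T)$ rounds per level, and hence $O(T\log2T)$ rounds for the recursion described below. To remove the logarithm, we read part of each level before any value is known. The following lemma chooses this part so that it is useful whatever the values turn out to be.

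\begin{lemma}\label{lem:prepare}
Let $s,\gamma\ge1$ be integers. Suppose that each block of level $v$ comes with a family of at most $2^{2\gamma bq/\nu}$ of its subsets, including the empty set. There is a procedure $\Prepare$ that reads a set $K$ of entries of this level. Except with probability $O(\log\nu)2^{-q}$, it reads them correctly, takes $O(1+T\sqrt{\gamma s/2^v})$ rounds, and ensures that every member $P$ of any of the families satisfies
\begin{equation}\label{eq:cover}
P\cap K\text{ contains no ones}\quad\Longrightarrow\quad|P\setminus K|\le b^2/s .
\end{equation}
\end{lemma}
\begin{proof}
The level has $N=\nu^2/2^{v+2}$ entries. If $N\le q$, read them all. Otherwise let $h$ be the least integer with $N4^{-h}\le q$, let $U_h$ be the whole level, and put $s_r=s2^r$. For $r=h,\ldots,0$ do the following.
\begin{enumerate}
\item Draw a sample $R_r$ of rate $4^{-r}$ from $U_r$ and call $\Read(R_r,33\gamma qs_r)$.
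\item If $r>0$, call a member of a family \emph{admissible} if it contains none of the ones of $R_r$. In each block choose $s_r$ admissible members greedily, each time covering as many new entries of the block as possible. Let $C_r$ be the union of the chosen members over all blocks, and put $U_{r-1}=U_r\cap C_r$.
\end{enumerate}
The result is $K=R_h\cup\dots\cup R_0$.

We first prove \eqref{eq:cover}. If $P\cap K$ contains no ones, then $P$ is admissible at every stage. At stage $r\ge1$, each of the $s_r$ greedy choices in the block of $P$ therefore covers at least $|P\setminus C_r|$ new entries. The block has $b^2$ entries, so $|P\setminus C_r|\le b^2/s_r$. Since $K\supseteq R_0=U_0=C_1\cap\dots\cap C_h$, we obtain
\[
|P\setminus K|\le\sum_{r\ge1}\frac{b^2}{s2^r}=\frac{b^2}s .
\]

Next we check the promises. As before, $|R_h|>3q$ is unlikely. Fix $r\ge1$ and condition on $U_r$. The set $C_r$ is a union of $s_r$ members from each of $2^v$ families. It therefore belongs to a fixed collection of at most
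\[
\big(2^{2\gamma bq/\nu}\big)^{s_r2^v}=2^{\gamma qs_r}
\]
sets. If a set $C$ of this collection contains more than $4^r\cdot2\gamma qs_r$ ones of $U_r$, then $R_r$ misses all of them with probability at most $e^{-2\gamma qs_r}$. But $C_r$ contains none of the ones of $R_r$. By the union bound, it is unlikely that $U_{r-1}$ has more than $4^r\cdot2\gamma qs_r$ ones. Outside this event, the expected number of ones in $R_{r-1}$ is at most $8\gamma qs_r=16\gamma qs_{r-1}$. By \eqref{eq:tail}, it is then unlikely that $R_{r-1}$ has more than $33\gamma qs_{r-1}$ ones.

Finally, $N4^{-r}>q/4$ for all $r\le h$, so $|R_r|>6N4^{-r}$ is unlikely. Stage $r$ thus takes
\[
O\Big(1+\sqrt{N4^{-r}\cdot\gamma qs2^r}\big/q\Big)=O\Big(\sqrt{\gamma sN2^{-r}/q}\Big)
\]
rounds. The sum over $r$ is $O(\sqrt{\gamma sN/q})=O(T\sqrt{\gamma s/2^v})$. \qed
\end{proof}

For the standard payoffs we use the family of all \emph{rectangles} of a block, that is, all products of a set of rows and a set of columns. There are at most $2^{2b}$ of them and $q\ge\nu$, so we can take $\gamma=1$. We call the ones in $K$ \emph{known}.

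\begin{lemma}\label{lem:order}
Suppose that \eqref{eq:cover} holds for all rectangles of a block, with $s=g^2$ for an integer $g$. Order the columns of the block arbitrarily. Let $X$ be the set of entries of the block that lie outside $K$ and precede all known ones of their row in this block. Then $|X|\le2b^2/g$.
\end{lemma}
\begin{proof}
Cut the ordered columns into consecutive groups $B_1,\ldots,B_g$ of size at most $\lceil b/g\rceil$. Let $A_a$ be the set of rows with no known one in $B_a$. By \eqref{eq:cover}, each rectangle $A_a\times B_a$ contains at most $b^2/g^2$ entries of $X$. Any other entry of $X$ lies in the same group as the first known one of its row, and precedes it. Each row has at most $\lceil b/g\rceil-1\le b/g$ such entries. The total is at most $g\cdot b^2/g^2+b\cdot b/g$. \qed
\end{proof}

\paragraph{Solving the game.}
Let $D$ be the least nonnegative integer with $\nu/2^D\le\sqrt q$, so that $2^D\le2T$. Put $g_v=\lceil2^{v/3}\rceil$. Algorithm~\ref{alg:main} stores, for each position, the best move found so far.

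\begin{algorithm}
\caption{Parallel quantum algorithm for a $k$-player Subtraction game}\label{alg:main}
\begin{algorithmic}
\For{$v=0,\ldots,D-1$}
  \State run $\Prepare$ on level $v$ with rectangles, $\gamma=1$ and $s=g_v^2$
\EndFor
\State \Call{Solve}{$\{0,\ldots,\nu-1\},0$}
\Statex
\Procedure{Solve}{$I,v$}
  \If{$v=D$}
    \State query all entries with row and column in $I$
    \State compute $\Win(\Gamma,j)$ for $j\in I$ in increasing order
  \Else
    \State \Call{Solve}{lower half of $I$, $v+1$}
    \State order the columns $i$ of the block of $I$ by decreasing $(\Win(\Gamma,i)-1)\bmod k$
    \State form the set $X$ of Lemma~\ref{lem:order}, and run $\First$ with one list per row of $X$
    \State update each row's best move, using the output and the known ones of the block
    \State \Call{Solve}{upper half of $I$, $v+1$}
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

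\begin{theorem}\label{th:main}
For all $k\ge2$, $p\ge1$ and $0<\epsilon\le1/3$, the vector $W(\Gamma)$ and an optimal move in every nonterminal position can be computed with error at most $\epsilon$ in $O(\Phi(n))$ rounds of $p$ queries in the worst case.
\end{theorem}
\begin{proof}
We first analyze Algorithm~\ref{alg:main} with $q$ queries per round, assuming that no call of $\Prepare$ or $\First$ fails.

The invariant is the following. When \textsc{Solve} is called on $I$, all positions below $I$ are solved, and each $j\in I$ stores its best move to a position below $I$, if there is one. At depth $D$ this information and the entries inside $I$ determine the values by \eqref{eq:win}. At a smaller depth, consider a row of the block. If its list contains a one, then the first such one is its best move into the lower half. Otherwise the best such move is the first known one, and if there is no known one then there is no such move. So the invariant holds for the upper half, and the algorithm is correct.

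Now we count rounds. Preparing level $v$ takes
\[
O(1+Tg_v2^{-v/2})=O(1+T2^{-v/6})
\]
rounds. By Lemmas~\ref{lem:first} and~\ref{lem:order}, the calls of $\First$ on this level take
\[
2^v\cdot O\big(1+b/\sqrt{g_vq}\big)=O(2^v+T2^{-v/6})
\]
rounds. Each of the $2^D$ intervals at depth $D$ has at most $q$ entries and takes one round. The total is $O(2^D+T)=O(T)$.

We stop the algorithm if it exceeds this bound. There are $O(\nu)$ calls of $\Prepare$ and $\First$, so the error is $O(\nu\log\nu)2^{-q}$. As $q\ge\nu$, this is at most $2^{-q/2}$ once $\nu$ exceeds an absolute constant. For smaller $\nu$ we read the whole matrix.

Finally, take $q=\lceil2(n+p+\log(1/\epsilon))\rceil$. If $q\ge n^2$, reading the whole matrix takes at most $\lceil n^2/p\rceil=O(\Phi(n))$ rounds of $p$ queries. Otherwise $\nu\le q\le\nu^2$, and Algorithm~\ref{alg:main} has error at most $2^{-q/2}\le\epsilon$. It takes $O(T)\lceil q/p\rceil=O(n\sqrt q/p)=O(\Phi(n))$ rounds of $p$ queries. \qed
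\end{proof}

\begin{corollary}
For all $k\ge2$ we have $Q^p_\epsilon(W)=\Theta(\Phi(n))$. Moreover, $Q^p_\epsilon(\Win)=\Theta(\Phi(n))$ if $k$ is bounded by a constant or if $p+\log(1/\epsilon)\ge n$.
\end{corollary}

The greedy choices in $\Prepare$ make no queries, but we make them by exhaustive search. Without $\Prepare$, the remaining operations take polynomial time and the number of rounds is $O(\Phi(n)\log n)$.

\paragraph{Games given by adjacency lists.}
The bound $O(\sqrt{n|E|}\log n)$ of \cite[Theorem~2]{kksk2020} assumes that the number of moves from each position is known and that a query returns a chosen element of its list of moves. For completeness, we improve the bound in that model as well. A standard check-and-repeat argument is enough.

\begin{theorem}
With adjacency lists, $W(\Gamma)$ can be computed with $O(\sqrt{n|E|})$ expected sequential queries and error at most $2^{-n}$.
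\end{theorem}
\begin{proof}
Put $\eta_h=2^{-h-3}$. We define a procedure for a dyadic interval $I$ of length $2^h$, given some values for the positions below $I$. It proposes a legal move for each nonterminal position of $I$, and so assigns values to $I$. The proposal is \emph{wrong} if, under these values, some position of $I$ has a strictly better move. We ensure that this has probability at most $\eta_h$.

For $h=0$, use maximum finding \cite{dh1996}, which costs $O(\sqrt{E_I})$, where $E_I$ is the number of moves from $I$. For $h>0$, run the procedure on the lower and then the upper half. Then search for a strictly better move by (B), with error $\eta_h$ and cost $O(\sqrt{(h+3)E_I})$. Repeat all this until no better move is found.

An attempt is wrong with probability at most $2\eta_{h-1}\le1/4$, and a right attempt is always accepted. So the output is wrong with probability at most $\eta_h/3$, and the expected number of attempts is at most $(1-2\eta_{h-1})^{-1}$. The product of these factors over all $h$ is at most $2$. Thus each interval is processed $O(1)$ times in expectation. By the Cauchy--Schwarz inequality, the expected cost is
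\[
O\Big(\sum_{h\ge0}\sqrt{(h+3)\,|E|\,\nu/2^h}\Big)=O(\sqrt{n|E|}).
\]
For the interval of all positions, we search with error $2^{-n}$ instead. This costs $O(\sqrt{n|E|})$ per attempt. \qed
\end{proof}

\section{Games with Arbitrary Preferences}\label{sec:arbitrary}

\subsection{Concept of Solution}

We return to matrix queries. An \emph{ending} is the number of the player who is unable to move. A \emph{profile} gives each player a strict order on the $k$ endings, and it is known to the algorithm. Let $\Out(\Gamma,j,l)$ be the ending reached under optimal play when player $l$ moves from $j$. It equals $l$ if $j$ is terminal. Otherwise it is the ending that player $l$ likes best among $\Out(\Gamma,i,l+1)$ with $\Gamma_{ji}=1$. We write $\Out(\Gamma)=\Out(\Gamma,n,0)$.

Under the standard payoffs, all players agree on the best move in a position. In general they do not, and one row of $\Gamma$ can serve $k$ different searches.

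\subsection{Lower Bound}

\begin{theorem}\label{th:arb-lower}
Let $k\le n/9$ be even. Consider any profile in which ending $1$ is the best for all even players and the worst for all odd players. Then $Q^p_\epsilon(\Out)=\Omega(\Phi(kn))$.
\end{theorem}
\begin{proof}
Let $u_j(l)=1$ if $\Out(\Gamma,j,l)=1$, and $u_j(l)=0$ otherwise. For a nonterminal $j$, the bit $u_j(l)$ is the OR of the bits $u_i(l+1)$ over all moves from $j$ if $l$ is even, and their AND if $l$ is odd. For a terminal $j$ and even $l$ it is $0$, which is the empty OR.

Put $\kappa=k/2$, $d=\lfloor n/(9k)\rfloor$ and $m=\kappa d$, so that $n/36\le m\le n/18$. We say that position $j$ \emph{carries} the vector $y_j\in\{0,1\}^{\mathbb Z_\kappa}$ given by $y_j(\lambda)=u_j(2\lambda)$. A pair of positions \emph{encodes} $y$ if the first carries $y$ and the second carries its complement.

\emph{Inputs.} Take a chain $c_0,\ldots,c_{k-1}$, where $c_0$ is terminal and $c_a$ has a single move to $c_{a-1}$. A position $i$ with a single move to $c_a$ has $u_i(l)=1$ iff $l\equiv-a\pmod k$. So for each $\lambda\in\mathbb Z_\kappa$ we can create a set $B_\lambda$ of $d$ positions with $u_i(l)=1$ iff $l\equiv2\lambda+1$. A position $j$ with moves only into these sets has $y_j(\lambda)=\bigvee_{i\in B_\lambda}\Gamma_{ji}$.

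Take $m$ pairs $(j,j')$ of such positions, whose entries in these columns are unknown. Promise that each set $\{j,j'\}\times B_\lambda$ contains exactly one entry equal to $1$. Then each pair encodes a vector. Each of the $m\kappa$ encoded bits says which half of its own $2d$ entries contains the one. This partial function needs $\Omega(\sqrt d)$ queries, by the adversary method \cite{a2002} with every $0$-input related to every $1$-input.

\emph{Gates.} Let $\sigma$ be the shift $(\sigma y)(\lambda)=y(\lambda+1)$. Suppose that a position has exactly two moves. One leads to a position with moves to $i_1$ and $i_2$, and the other leads to a position with moves to $i_3$ and $i_4$. Then it carries
\[
\sigma\big((y_{i_1}\wedge y_{i_2})\vee(y_{i_3}\wedge y_{i_4})\big).
\]
Hence six new positions turn encodings of $y$ and $y'$ into an encoding of $\sigma(y\oplus y')$.

\emph{Parity.} Combine the $m$ input vectors into one vector $z$, using $m-1$ gates. Shifts preserve parity, so the parity of $z$ equals the parity of all $m\kappa$ encoded bits. With $\kappa+1$ further gates, compute $z_0=\sigma(z\oplus z)=0$ and $z_{t+1}=\sigma(z_t\oplus z)$ for $0\le t<\kappa$. Then $z_\kappa=\sigma z\oplus\dots\oplus\sigma^\kappa z$, and each coordinate of this vector is the parity of $z$.

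The construction uses $k+3m+6(m+\kappa)\le17m\le n$ positions. Let $n$ be the position carrying $z_\kappa$, and leave unused positions isolated. Then $\Out(\Gamma)$ determines the parity, and (C) gives
\[
Q(\Out)=\Omega(m\kappa\sqrt d)=\Omega(n\sqrt{kn}).
\]

To embed an OR, keep only the chain and take $m$ positions $i$ with $u_i(l)=1$ iff $l\equiv3$. Add $m$ positions $a$ with unknown moves to them. For each $a$, add a position with a single move to $a$, and let $n$ have moves to all these new positions. Then $u_n(0)=\bigvee_au_a(2)$ is the OR of $m^2$ unknown entries. Lemma~\ref{lem:lower} completes the proof. \qed
\end{proof}

\subsection{Quantum Algorithm}

\begin{theorem}\label{th:arb-upper}
For every $k\ge2$ and every profile, all values $\Out(\Gamma,j,l)$ can be computed with error at most $\epsilon$ in $O(\Phi(kn)\log\log2k)$ rounds of $p$ queries. For $p=1$ and $\epsilon=1/3$, $O(\sqrt k\,n^{1.5})$ queries suffice.
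\end{theorem}
\begin{proof}
For the second claim, process the positions in increasing order. For each player, scan the row from the best move to the worst and stop at the first one, never querying an entry twice. This makes at most $n^2$ queries and finds at most $kn$ ones, so (D) applies.

For the first claim, take $q=\lceil2(kn+p+\log(1/\epsilon))\rceil\ge k\nu$. If $q\ge n^2$, read the whole matrix. Otherwise we modify Algorithm~\ref{alg:main} so that it stores a best move for every position and every player.

As the family of a block, take all sets
\[
P(\alpha,\beta)=\{(j,i):\ \beta_l(i)<\alpha_l(j)\text{ for some player }l\},
\]
where the $\alpha_l$ and $\beta_l$ map the rows and the columns of the block, respectively, to $\{0,\ldots,k\}$. There are at most $(k+1)^{2bk}$ such sets, including the empty one. So Lemma~\ref{lem:prepare} applies with $\gamma=\lceil\log(k+1)\rceil$. On levels with $2^v\ge\gamma$ we run $\Prepare$ with $s=\lceil\sqrt{2^v/\gamma}\rceil$. On the other levels we put $K=\emptyset$ and $s=1$, and \eqref{eq:cover} holds trivially.

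Suppose that the lower half of an interval is solved. Let $\beta_l(i)\in\{0,\ldots,k-1\}$ be the rank of $\Out(\Gamma,i,l+1)$ for player $l$, where rank $0$ is the best. Let $\alpha_l(j)$ be the least $\beta_l(i)$ over the known ones $(j,i)$ of the block, or $k$ if row $j$ has none. Then $P(\alpha,\beta)$ contains no known ones. Hence $X=P(\alpha,\beta)\setminus K$ has at most $b^2/s$ entries.

Run $\First$ with one list for each row and each player $l$, consisting of the entries of $X$ in that row sorted by $\beta_l$. There are at most $k\nu\le q$ lists. Every move in the block that is better for $l$ than all known ones of its row lies in $X$. So the output and the known ones determine every player's best move into the lower half.

A level with $2^v<\gamma$ takes $O(2^v+T)$ rounds of $q$ queries. Any other level, including its preparation, takes $O(2^v+T(\gamma/2^v)^{1/4})$ rounds. The total is $O(T\log2\gamma)=O(T\log\log2k)$. The error bound and the passage to $p$ queries per round are as in Theorem~\ref{th:main}. \qed
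\end{proof}

By Theorems~\ref{th:arb-lower} and~\ref{th:arb-upper}, for even $k\le n/9$ the worst profile has $Q(\Out)=\Theta(\sqrt k\,n^{1.5})$. When $k$ is also linear in $n$, this is the classical complexity $\Theta(n^2)$.

\section{Conclusion}

For the standard payoffs, we determined the quantum query complexity of solving all positions of a Subtraction game, up to a constant factor, for every number of players, degree of parallelism and error probability. Although a play may last $n$ moves, $O(\sqrt n)$ rounds suffice with the optimal total number of queries. For arbitrary preferences, the number of players can increase the complexity polynomially.

Three questions remain open. For growing $k$, the sequential constant-error bounds for the single value $\Win(\Gamma)$ differ by a factor of up to $\sqrt k$. For arbitrary preferences, we do not know whether the factor $\log\log2k$ is needed. Finally, we do not know whether the optimal number of rounds can be reached with polynomial-time computation between the queries.

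\end{document}
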